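# Universal Quadratic Growth of Large-Scale Least Squares with Arbitrary Convex Regularization

Claude

*Autonomous unpublished manuscript*

## 1 Main Results in Detail

We study the minimization of

$$F(x)=\tfrac12\|y-Ax\|^2+f(x),\qquad y=Ax_0+\nu, \tag{1}$$

where $A$ is a random $m\times n$ matrix and $f=f_n:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex.

Panahi and Hassibi [1] showed that the asymptotic statistics of the solution do not depend on the law of the entries of $A$. Their analysis rests on strong convexity of $f$. For the LASSO they replace it by a restricted isometry argument, which needs a sufficiently sparse solution.

We prove that the matrix itself supplies the missing curvature, for **every convex regularizer** and **every entry law** with four moments. If the error is bounded and the data are not interpolated, then $F$ grows quadratically around its minimizer, with a constant independent of the dimension and of $f$. This holds at all scales when the entries have a bounded density. For discrete entries it holds down to an exponentially small scale, and it can fail at finer ones.

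**Definition 1.** *The model is admissible if $m/n\to\gamma\in(0,\infty)$ and the following hold.*

1. *$A=W/\sqrt m$, where $W$ has i.i.d. entries from a fixed law with mean zero, unit variance and finite fourth moment.*
2. *The noise $\nu$ is independent of $A$. Its entries are i.i.d. with finite fourth moment and a fixed density $e^{-U}$, where $U\in C^2(\mathbb R)$ and $U''$ is bounded.*

This covers all matrices considered in [1], including sign matrices, with Gaussian, logistic or Student noise (more than four degrees of freedom). We take $f$ and $x_0$ deterministic. An independent random $x_0$ is handled by conditioning. We write $\|\cdot\|$ for the Euclidean and operator norms. "With high probability" means with probability tending to one.

### 1.1 Nondegeneracy and Growth

**Definition 2.** *A sequence of problems (1) is nondegenerate with constant $K$ if, with high probability, $F$ has a minimizer $\hat x$ with*

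$$\|\hat x-x_0\|\le K\sqrt m,\qquad \|y-A\hat x\|\ge \sqrt m/K. \tag{2}$$

These are the two quantities described by $p$ and $\beta$ in the essential optimization of [1].

**Definition 3.** *We say that $F$ has $(c,\varepsilon)$-growth if it has a minimizer and every minimizer $\hat x$ satisfies*

$$F(x)-F(\hat x)\ge c\min\{\|x-\hat x\|^2,\ \sqrt m\,\|x-\hat x\|\}\quad\text{whenever }\|x-\hat x\|\ge\varepsilon. \tag{3}$$

The case $\varepsilon=0$ implies uniqueness. The linear branch is unavoidable, since the LASSO objective grows only linearly along $\ker A$.

Neither half of (2) can be omitted if we want (3). Take $n=2m$. For $f=0$ there is a minimizer with bounded error, but no growth. For $f=\mu\|x\|^2/2$ with $\|x_0\|=\sqrt n/\mu$ and $\mu\to0$, the residual has order $\sqrt m$, but the curvature along $\ker A$ is $\mu$.

### 1.2 Arbitrary Convex Regularization

**Theorem 1.** *Consider an admissible model and any sequence of convex regularizers that is nondegenerate with constant $K$. There is $c>0$, depending only on $K$, $\gamma$ and the two laws, such that:*

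1. *With high probability, $F$ has $(c,e^{-cn})$-growth.*
2. *If the entries of $W$ have a bounded density, then with high probability $F$ has $(c,0)$-growth.*

*The first statement is optimal up to a logarithm in the exponent:*

3. *For sign matrices and $\gamma<1$, there is a nondegenerate sequence whose solution set always contains a segment of length $e^{-Cn\log n}$, where $C=C(\gamma)$.*

No smoothness, separability or symmetry of $f$ is assumed. Growth gives the two usual benefits of strong convexity.

**Corollary 1.** *Let $F$ have $(c,\varepsilon)$-growth with $\varepsilon\le\sqrt m$, and let $\hat x$ be a minimizer.*

1. *Let $\Lambda\ge\|A\|^2$ and $x^{t+1}=\operatorname{prox}_{f/\Lambda}\big(x^t+A^T(y-Ax^t)/\Lambda\big)$. If $\|x^0-\hat x\|\le B\sqrt m$ with $B\ge1$, then*
$$\|x^t-\hat x\|\le\max\Big\{\varepsilon,\ \big(1+\tfrac{2c}{B\Lambda}\big)^{-t/2}\|x^0-\hat x\|\Big\}.$$
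2. *Let $q$ be convex, and $\ell$-Lipschitz within distance $\sqrt m$ of $\hat x$, where $\ell<c\sqrt m$. Then every minimizer of $F+q$ is within $\max\{\varepsilon,\ell/c\}$ of $\hat x$.*

Thus proximal gradient descent converges at a dimension-free linear rate. Any change $\Delta y$ of the data, of norm at most a small multiple of $\sqrt m$, moves the solution by $O(\|\Delta y\|)+\varepsilon$. If $\|x_0\|=O(\sqrt n)$, adding a small ridge term $\mu\|x\|^2/2$ moves it by $O(\mu\sqrt n)+\varepsilon$. The last statement extends to every convex $f$ the step [1, Supplement, (214)] for which the sparsity restriction was introduced.

The closest statistical results concern the LASSO. Miolane and Montanari [2], and Celentano, Montanari and Wei [3], prove stability of its minimizer for Gaussian matrices, at the scale needed for empirical distributions. Han and Shen [4] prove its universality without the restriction in [1].

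For more general regularizers, the dimension-free linear rates of [6, 7] hold up to the statistical error. That error has order $\sqrt n$ here, compared with $e^{-cn}$ or $0$ in Theorem 1. The error bounds of [9, 10] reach the exact solution under structural assumptions, with constants that depend on the instance.

Oymak and Tropp [5] prove universal lower bounds on $\|Ah\|$ over a *fixed* set of directions. Here the relevant directions are those in which $f$ is flat at $\hat x$. They depend on $A$, and they may change from scale to scale. We know of no earlier dimension-free bound of the form (3) for general convex $f$ and general i.i.d. matrices. Our constant $c$ is not sharp, and the proof does not cover noiseless data.

### 1.3 Norms and the Original LASSO

For the standard regularizers, nondegeneracy is automatic.

**Definition 4.** *A sequence of seminorms $f_n$ is compressive if, for $g\sim\mathcal N(0,\mathrm{Id}_n)$,*

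$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\ n^{-1/2}\,\mathbb E\operatorname{dist}(g,\Lambda\,\partial f_n(0))=0.$$

The following are compressive for every fixed $\lambda>0$.

- The norm $\lambda\|x\|_1$, and the group norm $\lambda\sum_G\sqrt{|G|}\,\|x_G\|$ over disjoint groups. To see this, clip the coordinates or blocks of $g$.
- The nuclear norm $\lambda\sqrt d\,\|X\|_*$ on $d\times d$ matrices, since a Gaussian matrix has norm $O(\sqrt d)$.
- The total variation $\lambda\sum_i|x_{i+1}-x_i|$. Subtract from $g$ its means over long blocks, then clip the partial sums.

Each also satisfies $f(x)\le C\sqrt n\|x\|$.

**Theorem 2.** *Consider an admissible model with $\|x_0\|^2=O(n)$.*

1. *If $f_n$ is compressive and $f_n(x_0)=O(n)$, then the problems are nondegenerate, so Theorem 1 applies.*
2. *Let $f=\lambda\|\cdot\|_1$ with any fixed $\lambda>0$. There is $c>0$ such that $F$ has $(c,0)$-growth with high probability, even when the entry law is discrete.*

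There is no condition on the sparsity of $x_0$ or $\hat x$.

### 1.4 Generalized Results

Theorem 1 follows from a nonasymptotic statement that allows an arbitrary deterministic part in the matrix. Write $\zeta=(U'(\nu_i))_{i\le m}$. For Gaussian noise of variance $\sigma^2$, this is $\nu/\sigma^2$.

**Theorem 3.** *Let $A=M+W/\sqrt m$, where $M$ is deterministic and $W$ has i.i.d. entries of unit variance. Let $\nu$ be as in Definition 1, and let $1/K\le m/n\le K$. There are $c>0$ and $n_0$, depending only on $K$ and the two laws, such that the following holds for $n\ge n_0$ outside an event of probability $e^{-cn}$. If a minimizer $\hat x$ satisfies*

$$\|A\|\le K,\quad\|\nu\|\le K\sqrt m,\quad\|\hat x-x_0\|\le K\sqrt m,\quad\zeta^T(y-A\hat x)\ge m/K, \tag{4}$$

*then $F$ has $(c,e^{-cn})$-growth. If the entries of $W$ have a bounded density, it has $(c,0)$-growth.*

This is a smoothed analysis under possibly discrete perturbations, in the sense that Tao and Vu [11] developed for linear systems.

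## 2 Definitions

In Sections 2, 3.1 and 3.2, the constants $C,c>0$ depend only on $K$ and the two laws, and may change between lines. We always take $n$ large. We often use that a ball of radius $C\sqrt n$ in $\mathbb R^n$ has volume at most $C^n$, for a new $C$.

Let $\varphi$ be the characteristic function of an entry $w$ of $W$, and let $w'$ be an independent copy. Put

$$\Delta(t)=\big(1-|\varphi(t)|^2\big)^{1/2}=\big(2\,\mathbb E\sin^2(t(w-w')/2)\big)^{1/2}.$$

The function $\Delta$ is even, subadditive and $1$-Lipschitz. Moreover, for some $t_0\in(0,1]$,

$$|\varphi|\le e^{-\Delta^2/2},\qquad \Delta(t)\ge|t|/2\quad\text{for }|t|\le t_0. \tag{5}$$

**Definition 5.** (conditions on vectors)

1. *A vector $v\in\mathbb R^k$ is $\alpha$-generic if*
$$G_v(\tau):=\Big(\sum_i\Delta(\tau v_i)^2\Big)^{1/2}\ge\alpha\sqrt m\,\min(\tau,1)\quad\text{for all }0<\tau\le e^m.$$
2. *A unit vector in $\mathbb R^n$ is $a$-spread if at least $an$ of its coordinates have modulus in $[a/\sqrt n,\ 1/(a\sqrt n)]$.*

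These adapt the least common denominator and the incompressible vectors of Rudelson and Vershynin [12]. The first is close to the randomized denominator of [13].

**Definition 6.** (flat directions) *Let $\psi$ be smooth and convex, and let $f=\psi^*$ be its conjugate. For $z\in\mathbb R^n$ and $x=\nabla\psi(z)$, put*

$$D_z(h)=f(x+h)-f(x)-z^Th\ \ge0.$$

*A unit vector $\theta$ is $\delta$-flat at $z$ if $D_z(t\theta)\le\delta^2t^2/2$ for some $t>0$.*

For each $\epsilon>0$ we fix a maximal $\epsilon$-separated subset $\mathcal N_\epsilon$ of the unit sphere. We write $H_{EE}$ for a principal submatrix of $H$. The empty determinant is $1$.

## 3 Proofs

### 3.1 A Technical Theorem

We first treat a smoothed problem with an exponentially small random tilt. Take $A,\nu$ as in Theorem 3 and $R=(K+1)\sqrt m$. Let $\psi$ be smooth, convex and $R$-Lipschitz, and let $f=\psi^*$. The domain of $f$ lies in the ball of radius $R$. For $\xi\sim\mathcal N(0,s^2\mathrm{Id}_n)$ independent of $(A,\nu)$, set

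$$F_\xi(x)=\tfrac12\|\nu-Ax\|^2+f(x)-\xi^Tx.$$

Consider the equations

$$\nu=r+A\bar x,\qquad\bar x=\nabla\psi(z),\qquad z=A^Tr+\xi. \tag{6}$$

For fixed $(A,\xi)$, the map $r\mapsto\nu$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. Its inverse has Jacobian

$$V=(\mathrm{Id}+AHA^T)^{-1},\qquad H=\nabla^2\psi(z),\qquad 0\prec V\preceq\mathrm{Id}.$$

The resulting $\bar x$ minimizes $F_\xi$, since

$$F_\xi(\bar x+h)-F_\xi(\bar x)=\tfrac12\|Ah\|^2+D_z(h). \tag{7}$$

**Lemma 1.** *There are constants $c_0,c_1,c>0$, independent of $\psi$ and $M$, with the following property. Take $s=e^{-c_0m}$. If the entries of $W$ have a bounded density, $s=0$ is also allowed. Outside an event of probability $e^{-cn}$, the conditions*

$$\|A\|\le K,\quad\|\nu\|\le K\sqrt m,\quad\|\xi\|\le1,\quad\zeta^Tr\ge m/(2K) \tag{8}$$

*imply that (7) is at least $c_1\|h\|^2$ for every $h$.*

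#### 3.1.1 Proof of Lemma 1

The argument is a dimension count. For some $k$ proportional to $m$, the flat directions behave like a set of dimension at most $m-2k$. We spend $k$ rows of $A$ on giving $z$ a bounded density. The other $m-k$ rows then exclude all flat directions. The auxiliary Lemmas 2–4 are proved afterwards.

Under (8), equations (6) give $\|r\|,\|z\|\le B\sqrt m$ for a constant $B\ge1$.

**Step 1: The residual has many degrees of freedom.** We use an exponential form of Stein's identity. Fix $(A,\xi)$ and $t\in(0,1/2]$. Since $r$ is $1$-Lipschitz in $\nu$, the map $\nu\mapsto\nu-tr$ is a diffeomorphism. Hence

$$1=\mathbb E_\nu\Big[\det(\mathrm{Id}-tV)\,e^{\sum_i(U(\nu_i)-U(\nu_i-tr_i))}\Big]\ge\mathbb E_\nu\exp\big(t\zeta^Tr-2t\operatorname{tr}V-Ct^2\|r\|^2\big).$$

Put $\eta=1/(8K)$. If (8) holds and $\operatorname{tr}V\le\eta m$, the exponent is at least $tm/(4K)-Ct^2m$. Choosing $t$ small shows that this event has probability at most $e^{-cm}$. We discard it.

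Let $k=\lfloor\eta m/4\rfloor$ and $j=m-2k$. At least $2k$ eigenvalues of $V$ are now at least $\eta/2$. The principal $k\times k$ minors of $V$ sum to the $k$th elementary symmetric function of its eigenvalues. Therefore

$$\det V_{II}\ge C^{-m}\quad\text{for some }I\subset\{1,\dots,m\}\text{ with }|I|=k. \tag{9}$$

Also, the $2k$ smallest eigenvalues of $V^{-1}$ are at most $2/\eta$. Its $i$th largest is at most $K^2(1+\lambda_i(H))$, where $\lambda_i(H)=0$ for $i>n$. Thus

$$\det V^{-1}\le C^m\prod_{i\le j}(1+\lambda_i(H))\le C^m\sum_{E\subset\{1,\dots,n\},\,|E|\le j}\det H_{EE}. \tag{10}$$

**Step 2: A block of the residual is generic.** Fix $A$, $\xi$, $I$ and $\nu_{I^c}$. The map $\nu_I\mapsto r_I$ has positive definite Jacobian $V_{II}$, so it is injective. The density $e^{-U}$ is bounded, because $U''$ is bounded and $\int e^{-U}=1$. Changing variables, for any Borel set $\mathcal B$,

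$$\Pr(\det V_{II}\ge C^{-m},\ r_I\in\mathcal B)\le C^m\operatorname{vol}(\mathcal B).$$

Take for $\mathcal B$ the vectors of norm at most $B\sqrt m$ that are not $\alpha$-generic. By Lemma 2, the sum of these probabilities over $I$ is at most $C^m\alpha^{k-1}$, with $C$ independent of $\alpha$ and $s$.

Fix a constant $\alpha\in(0,1]$ that makes this at most $e^{-m}$, and set $c_0=\alpha^2/4$. By (9), we may assume that $r_I$ is $\alpha$-generic for some $I$ of size $k$.

**Step 3: Failure of growth is visible on a small net.** Let $L\ge1$ and $0<\delta\le\rho<a/(2K)$, where $a$ is the constant of Lemma 3. From now on $C$ is independent of $L,\rho,\delta$. Put $c_1=\delta^2/2$.

Suppose that (7) is less than $c_1\|h\|^2$ for some $h$. Then $\theta=h/\|h\|$ is $\delta$-flat at $z$, and $\|A\theta\|\le\delta$. With the sets $\mathcal C_1(z),\mathcal C_2(z)$ of Lemma 4, it follows that

$$\|A\theta'\|\le2K\delta\ \text{ for some }\theta'\in\mathcal C_1(z),\quad\text{or}\quad\|A\theta'\|\le2K\rho\ \text{ for some }\theta'\in\mathcal C_2(z). \tag{11}$$

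After discarding the exceptional event of Lemma 3.1, this $\theta'$ is $a$-spread.

Let $A_{I^c}$ consist of the rows outside $I$. Let $N(z,A_{I^c})$ count the $a$-spread vectors that satisfy (11) with $A_{I^c}$ in place of $A$. It remains to bound, for each $I$, the probability of the event $\mathcal F_I$ on which

- $\|r\|,\|z\|\le B\sqrt m$ and (10) holds;
- $r_I$ is $\alpha$-generic;
- $N(z,A_{I^c})\ge1$.

**Step 4: Integration over the residual.** We change variables from $\nu$ to $r$. This is an elementary Kac–Rice formula; see [8, 14] for related uses. By (10) and Tonelli's theorem,

$$\Pr(\mathcal F_I)\le C^n\sum_{|E|\le j}\ \sup_r\ \mathbb E_{A,\xi}\Big[\det H_{EE}(z)\,\mathbf 1_{\{\|z\|\le B\sqrt m\}}\min\{1,N(z,A_{I^c})\}\Big]. \tag{12}$$

Here the supremum is over *deterministic* $r$ with $\alpha$-generic $r_I$, and $z=A^Tr+\xi$.

Given $A_{I^c}$, the coordinates of $z$ are independent. By Lemma 2, each has density at most $C$. So the expectation in (12) is at most

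$$C^n\int_{\|z\|\le B\sqrt m}\det H_{EE}(z)\,\min\{1,\mathbb E N(z,A_{I^c})\}\,dz.$$

By Lemma 3.2,

$$\mathbb EN(z,A_{I^c})\le C^n\big(|\mathcal C_1(z)|\,\delta^{m-k}+|\mathcal C_2(z)|\,\rho^{m-k}\big).$$

Split the integral over the set $\mathcal Z_E$ of Lemma 4 and its complement. Since $m-k-j=k$, summing over $E$ and $I$ gives

$$\sum_I\Pr(\mathcal F_I)\le C^n\big(L^{-n}+L^{3n}\rho^{k-3}+L^{2n}\rho^{-n-2}\delta^k\big).$$

Recall that $k\ge cn$. Choose first $L$ large, then $\rho$ small, and finally $\delta$ small. The right side is then at most $e^{-n}$, which proves Lemma 1. □

**Lemma 2.** *Let $0<\alpha\le1$ and $1\le k\le m$.*

1. *The vectors $v\in\mathbb R^k$ with $\|v\|\le B\sqrt m$ that are not $\alpha$-generic have volume at most $C^m\alpha^{k-1}$.*
2. *Let $v$ be $\alpha$-generic, let $w_i$ be independent copies of $w$, and let $\Gamma$ be an independent standard Gaussian. For $s=e^{-\alpha^2m/4}$, the variable $m^{-1/2}\sum_iw_iv_i+s\Gamma$ has density at most $C/\alpha$. If $w$ has a bounded density, this also holds for $s=0$.*

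*Proof.* Put $\tau_1=t_0/(B\sqrt m)$. If genericity fails at some $\tau\le\tau_1$, then (5) gives $\|v\|\le2\alpha\sqrt m$. These vectors have volume at most $C^m\alpha^k$.

Suppose it fails at a larger $\tau$. Round $\tau$ up to a grid of spacing $\alpha\tau_1/B$. At most $C^m/\alpha$ grid points arise. Since $G_v$ is $\|v\|$-Lipschitz, at the grid point we have $G_v(\tau)\le2b\sqrt m$, where $b=\alpha\min(\tau,1)$. For a fixed grid point, the volume of such $v$ is at most

$$e^{(B^2+4)m}\Big(\int_{\mathbb R}e^{-t^2}e^{-\Delta(\tau t)^2/b^2}dt\Big)^k.$$

Divide $\mathbb R$ into closed intervals of length $t_0/\tau$. If $t_*$ minimizes $\Delta(\tau t)$ on one of them, then on that interval

$$2\Delta(\tau t)\ge\Delta(\tau t)+\Delta(\tau t_*)\ge\Delta(\tau(t-t_*))\ge\tau|t-t_*|/2.$$

So the second exponential has integral at most $Cb/\tau$ on each interval. The suprema of $e^{-t^2}$ over the intervals sum to at most $C(1+\tau)$. The whole integral is therefore at most $C\alpha$, which proves part 1.

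For part 2, Fourier inversion and (5) bound the density by

$$\int e^{-\alpha^2t^2/2}dt+e^{-\alpha^2m/2}\int e^{-s^2t^2/2}dt+\int_{|t|>\sqrt m\,e^m}e^{-s^2t^2/2}dt\le C/\alpha.$$

For $s=0$ we use [17, Theorem 1.2]: if independent variables have densities at most $D$, then a linear combination with unit coefficient vector has density at most $\sqrt2D$. It suffices to note that $\|v\|\ge G_v(1)\ge\alpha\sqrt m$. □

The next lemma is the standard decomposition of the sphere from [12]. We include the proof because of the shift $M$.

**Lemma 3.** *There is a constant $a\in(0,1/4)$ such that:*

1. *Outside an event of probability $e^{-cn}$, if $\|A\|\le K$ then $\|A\theta\|\ge a$ for every unit vector $\theta$ that is not $a$-spread.*
2. *For every $\epsilon>0$, $n\ge n_0(\epsilon)$, $a$-spread $\theta$ and set $J$ of rows, $\Pr(\|A_J\theta\|\le\epsilon)\le C^m\epsilon^{|J|}$.*

*Proof.* For a unit vector $\theta$, the variables $X_i=\sqrt m(A\theta)_i$ are independent, and

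$$\mathbb E\,e^{-X_i^2/(2\epsilon^2)}\le\mathbb E_\Gamma\prod_l|\varphi(\Gamma\theta_l/\epsilon)|. \tag{13}$$

For $\epsilon=1$ and $|\Gamma|\le t_0$, the product is at most $e^{-\Gamma^2/8}$. So (13) is bounded by a constant less than $1$. Markov's inequality gives $\Pr(\|A\theta\|\le a_0)\le e^{-cm}$ for a constant $a_0>0$.

A unit vector that is not $a$-spread is within $2a$ of a unit vector with at most $2an$ nonzero coordinates. The latter vectors have an $a$-net of size $\exp(Ca\log(1/a)n)$. Choose $a$ so small that the union bound over this net is exponentially small and $a_0-3Ka\ge a$. This proves part 1.

If $\theta$ is $a$-spread, the product in (13) is at most $e^{-a^3\Gamma^2/(8\epsilon^2)}$ whenever $|\Gamma|\le\epsilon t_0a\sqrt n$. Hence (13) is at most $C\epsilon$ for large $n$. Markov's inequality gives the bound $e^{m/2}(C\epsilon)^{|J|}$. □

The last lemma is deterministic. It shows that, for most $z$ under the weight $\det H_{EE}$, the flat directions at all scales together are essentially at most $|E|$-dimensional.

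**Lemma 4.** *Let $\psi$ be as above, $L\ge1$ and $0<\delta\le\rho\le1$. For $\|z\|\le B\sqrt m$ there are sets $\mathcal C_1(z)\subset\mathcal N_\delta$ and $\mathcal C_2(z)\subset\mathcal N_\rho$, depending measurably on $z$, such that every $\delta$-flat direction at $z$ is within $\delta$ of $\mathcal C_1(z)$ or within $\rho$ of $\mathcal C_2(z)$.*

*Moreover, for each $E$ with $|E|\le j$ there is a Borel set $\mathcal Z_E$ such that*

$$\int_{\|z\|\le B\sqrt m}\det H_{EE}\,dz\le C^n,\qquad\int_{\mathcal Z_E}\det H_{EE}\,dz\le(C/L)^n, \tag{14}$$

*and, for $z\notin\mathcal Z_E$,*

$$|\mathcal C_1(z)|\le(CL)^{2n}\rho^{-n-2}\delta^{-j},\qquad|\mathcal C_2(z)|\le(CL)^{3n}\rho^{-j-3}. \tag{15}$$

*Proof.* **Step 1: Lipschitz coordinates.** We use Minty's parametrization. The map $z\mapsto u=z+\nabla\psi(z)$ is a diffeomorphism. Write $z(u)$ for its inverse and $x(u)=u-z(u)$. Monotonicity of $\nabla\psi$ gives

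$$\|x(u)-x(u')\|^2+\|z(u)-z(u')\|^2\le\|u-u'\|^2.$$

Also,

$$du=\det(\mathrm{Id}+H)\,dz\ge\det H_{EE}\,dz. \tag{16}$$

The points of interest have $\|u\|\le B\sqrt m+R$, so (16) proves the first bound in (14). Let $\Omega$ be the centered ball of radius $B\sqrt m+5R$. A *scale* will mean a number $t\in2^{\mathbb Z}$ with $t\le2R$.

Let $(x,z)$ and $(x',z')$ correspond to $u$ and $u+h$. Convexity gives

$$f(x+h)\ge f(x')+z'^T(x+h-x'),\qquad f(x')\ge f(x)+z^T(x'-x).$$

Adding these and using $x+h-x'=z'-z$, we get $D_z(h)\ge\|z'-z\|^2$. Define

$$T(u,t,\epsilon)=\{\theta:\ \|\theta\|=1,\ \|z(u+t\theta)-z(u)\|\le\epsilon t\}.$$

If $\theta$ is $\delta$-flat, the length $t$ in Definition 6 is at most $2R$, because $f$ is infinite outside the ball of radius $R$. Round $t$ down to a scale. Convexity of $D_z$ then gives $D_z(t\theta)\le\delta^2t^2$. Thus

$$\text{every }\delta\text{-flat direction lies in }T(u,t,\delta)\text{ for some scale }t. \tag{17}$$

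**Step 2: A bound for each scale.** Fix $E$ and $\epsilon\in\{\delta,\rho\}$. Put $\pi(u)=(x_E(u),z_{E^c}(u))$. Let $\mu$ be the image under $\pi$ of Lebesgue measure on $\Omega$, and let

$$Q=\{v:\|v_E\|\le2,\ \|v_{E^c}\|\le7\epsilon\},\qquad Y=\Big\{v:\sup_t\frac{\mu(v+tQ)}{\operatorname{vol}(tQ)}>L^n\Big\}.$$

The Hardy–Littlewood inequality holds with constant $3^n$ for the balls of any norm. Hence $\operatorname{vol}(Y)\le(C/L)^n$.

The map $z\mapsto(\nabla_E\psi(z),z_{E^c})$ has Jacobian determinant $\det H_{EE}$. It is injective where this determinant is positive. Indeed, if a convex function of $z_E$ has equal gradients at two points, it is affine between them, and its Hessian there is singular. Consequently, the set of $z$ with $\pi(u)\in Y$ has weight at most $(C/L)^n$ under $\det H_{EE}\,dz$. We put it in $\mathcal Z_E$, for both values of $\epsilon$.

Now let $\pi(u)\notin Y$. The open balls of radius $\epsilon t/2$ centered at $u+t\theta$, for $\theta\in\mathcal N_\epsilon\cap T(u,t,6\epsilon)$, are disjoint and lie in $\Omega$. The map $\pi$ sends them into $\pi(u)+tQ$. The volume of $Q$ is at most $C^n\epsilon^{n-|E|}$ times that of the unit ball. Comparing volumes,

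$$|\mathcal N_\epsilon\cap T(u,t,6\epsilon)|\le(CL)^n\epsilon^{-j}\quad\text{for every scale }t. \tag{18}$$

**Step 3: Few scales are essentially different.** Since $\|x(u)\|\le R$, a smooth cutoff gives a smooth $2$-Lipschitz map $Z$ that equals $x(\cdot)$ on $\Omega$ and vanishes outside $2\Omega$. For $g\sim\mathcal N(0,\mathrm{Id}/n)$ define

$$J_t(u)=\mathbb E\,DZ(u+tg),\qquad e_{t,u}(v)=\frac{Z(u+tv)-\mathbb EZ(u+tg)}{t}-J_t(u)v.$$

We need two integral bounds. The first is a square function estimate of Dorronsoro's type [15]. Let $\omega$ be the Fourier variable and $b=t^2\|\omega\|^2/n$. Then

$$\mathbb E\big|e^{it\omega^Tg}-e^{-b/2}(1+it\omega^Tg)\big|^2=1-(1+b)e^{-b}\le\min(1,b^2).$$

Moreover, $\sum_{t\in2^{\mathbb Z}}t^{-2}\min(1,b^2)\le C\|\omega\|^2/n$. Plancherel's theorem gives

$$\int\sum_t\mathbb E\|e_{t,u}(g)\|^2\,du\le\frac Cn\int\|DZ\|_{\mathrm F}^2\,du\le C^n. \tag{19}$$

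The second concerns the $3$-variation

$$\mathcal V(u)=\sup_{t_1>t_2>\cdots>0}\Big(\sum_i\|J_{t_i}(u)-J_{t_{i+1}}(u)\|^3\Big)^{1/3}.$$

Bourgain [16, Lemma 3.11] proved that, for $\phi\in L^2(\mathbb R)$, the $3$-variation of $t\mapsto t^{-1}\int_0^t\phi(\cdot+\tau)d\tau$ has $L^2$ norm at most $C\|\phi\|_2$, with $C$ absolute. Gaussian integration by parts gives

$$J_t(u)=n\,\mathbb E\Big[\Big(\frac1t\int_0^tDZ(u+\tau g)g\,d\tau\Big)g^T\Big].$$

Apply Bourgain's inequality to each coordinate of $DZ\,g$, on lines parallel to $g$. By Minkowski's inequality,

$$\int\mathcal V^2du\le Cn^4\operatorname{vol}(2\Omega)\le C^n. \tag{20}$$

By (19) and (20), outside a set of $u$ of volume $(C/L)^n$,

$$\sum_t\mathbb E\|e_{t,u}(g)\|^2\le L^n,\qquad\mathcal V(u)^2\le L^n. \tag{21}$$

We add the corresponding $z$ to $\mathcal Z_E$. By (16), the second bound in (14) holds.

**Step 4: The nets.** Call a scale $t$ *regular* if $\|e_{t,u}\|\le\rho/2$ on the unit ball. Set

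$$\mathcal C_1(z)=\bigcup_{t\text{ irregular}}\mathcal N_\delta\cap T(u,t,2\delta),\qquad\mathcal C_2(z)=\bigcup_{t\text{ regular}}\mathcal N_\rho\cap T(u,t,2\rho).$$

Membership in these sets is a Borel condition on $z$. The covering property follows from (17), because $z(\cdot)$ is $1$-Lipschitz.

Let $z\notin\mathcal Z_E$. The map $e_{t,u}$ is $4$-Lipschitz. So at an irregular scale its norm exceeds $\rho/4$ on a ball of radius $\rho/16$ inside the ball of radius $2$. This small ball has probability at least $(\rho/C)^n$ under the law of $g$. By (21), there are at most $L^n(C/\rho)^{n+2}$ irregular scales. Together with (18), this bounds $|\mathcal C_1(z)|$.

At a regular scale, for every unit $\theta$,

$$\Big\|\frac{z(u+t\theta)-z(u)}t-(\mathrm{Id}-J_t(u))\theta\Big\|\le\rho.$$

Hence $T(u,t,2\rho)\subset T(u,t',6\rho)$ whenever $t,t'$ are regular and $\|J_t-J_{t'}\|\le2\rho$. By (21), a $2\rho$-separated family of the matrices $J_t$ has at most $2L^{2n}\rho^{-3}$ members. Take a maximal such family among the regular scales and apply (18) to each member. This bounds $|\mathcal C_2(z)|$. □

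### 3.2 Proof of Theorem 3

Translate $f$ so that $x_0=0$. Let $f_R$ equal $f$ on the ball of radius $R$ and $+\infty$ outside, and let $F_R$ be the corresponding objective. If $f_R\equiv\infty$, then (4) never holds. Otherwise $\psi=f_R^*$ is $R$-Lipschitz.

Mollification gives smooth, convex, $R$-Lipschitz functions $\psi_l$ with $|\psi_l-\psi|\le1/l$. Their conjugates satisfy $f_R-1/l\le\psi_l^*\le f_R+1/l$. Apply Lemma 1 to each $\psi_l$ with the same $\xi$, and call the resulting points $\bar x_l,r_l$.

By Fatou's lemma, outside an event of probability $e^{-cn}$ the implication in Lemma 1 holds for infinitely many $l$. We also discard the exponentially unlikely event $\|\xi\|>2s\sqrt n$.

Assume (4), so that $\hat x$ also minimizes $F_R$. On their common domain, the $l$th tilted objective differs from $F_R$ by at most $1/l+R\|\xi\|\le2$. Hence

$$\tfrac12\|A(\bar x_l-\hat x)\|^2\le F_R(\bar x_l)-F_R(\hat x)\le4.$$

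Since $|U'(t)|\le C(1+|t|)$, we have $\|\zeta\|\le C\sqrt m$. Thus $\zeta^Tr_l\ge m/K-C\sqrt m$, and (8) holds for every $l$.

Pass to a subsequence of the good indices along which $\bar x_l$ converges to a point $\bar x$. The conclusion of Lemma 1 gives

$$F_R(x)\ge\min F_R+c_1\|x-\bar x\|^2-\varrho\quad\text{for all }x,\qquad\varrho=4Rs\sqrt n.$$

Taking $x=\hat x$ shows that $c_1\|\hat x-\bar x\|^2\le\varrho$. With $\varepsilon_1=\sqrt{8\varrho/c_1}$, we obtain

$$F(x)-F(\hat x)\ge\tfrac{c_1}2\|x-\hat x\|^2-2\varrho\ge\tfrac{c_1}4\|x-\hat x\|^2\quad\text{for }\varepsilon_1\le\|x-\hat x\|\le\sqrt m.$$

Convexity gives the linear branch of (3) at larger distances. Every other minimizer is therefore within $\varepsilon_1$ of $\hat x$, and $F$ has $(c_1/16,2\varepsilon_1)$-growth. Finally, $\varepsilon_1$ is exponentially small, and it vanishes when $s=0$. □

### 3.3 Proof of Theorem 1

#### 3.3.1 Parts 1 and 2

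With four moments, $\|A\|\to1+\gamma^{-1/2}$ in probability [18]. Also, $\|\nu\|=O(\sqrt m)$ with high probability. By Theorem 3 with a larger $K$, it suffices to show that $\zeta^Tr\ge cm$ with high probability, where $r$ is the residual.

Set $x_0=0$ and replace $f$ by $f_R$. This does not change $r$ on the event (2), so $\mathbb E\|r\|^2\ge m/(2K^2)$. The optimal value $\Phi(\nu)$ is a Moreau envelope in $\nu$. It is therefore convex, with $1$-Lipschitz gradient $r$.

**Step 1: The mean.** As in [1], we remove one row at a time. Let $x^{(i)}$ be the least-norm minimizer with row $i$ deleted, and put $b_i=(Ax^{(i)})_i$. The vector $x^{(i)}$ is independent of row $i$ and has norm at most $R$. Hence $\mathbb Eb_i^4\le C$.

As a function of $\nu_i$, the residual $r_i$ is nondecreasing and $1$-Lipschitz, and it vanishes at $\nu_i=b_i$. So $|r_i|\le|\nu_i-b_i|$ and $\mathbb Er_i^4\le C$.

For $T\ge1$ let $p_T=\min_{[-T,T]}e^{-U}>0$. Integration by parts and the Cauchy–Schwarz inequality give

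$$\begin{aligned}\mathbb E\,\zeta_ir_i=\mathbb E\frac{\partial r_i}{\partial\nu_i}&\ge p_T\,\mathbb E\big[r_i|_{\nu_i=T}-r_i|_{\nu_i=-T}\big]\\&\ge\frac{p_T}{2T}\,\mathbb E\big[r_i^2\mathbf 1_{\{|\nu_i|,|b_i|\le T\}}\big]\ge\frac{p_T}{2T}\Big(\mathbb Er_i^2-\frac C{T^2}\Big).\end{aligned}$$

Summing over $i$ and taking $T$ a large constant, we get $\mathbb E\,\zeta^Tr\ge cm$.

**Step 2: Concentration.** For $t\in[0,1]$ put $\Phi_t=\Phi(\nu+t\zeta)$. Deleting row $i$ lowers $\Phi_t$ by an amount between $0$ and $\frac12(\nu_i+t\zeta_i-b_{i,t})^2$, where $b_{i,t}$ is defined like $b_i$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_t\le Cm$. Also,

$$0\le\Phi_t-\Phi_0-t\,\zeta^Tr\le t^2\|\zeta\|^2/2.$$

So the standard deviation of $\zeta^Tr$ is at most $C(\sqrt m/t+tm)$. For $t=m^{-1/4}$ this is $O(m^{3/4})$, and Chebyshev's inequality completes the proof. □

#### 3.3.2 Part 3

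Let $N=\lceil(2n)^{m/(n-m)}\rceil$, which is at most $n^C$. Let $\mathcal Q$ be the set of nonzero integer vectors with entries in $[-N,N]$. Since $(N+1)^n>(2nN+1)^m$, no sign matrix is injective on $\{0,\dots,N\}^n$. Thus every sign matrix annihilates some $q_0\in\mathcal Q$; this is Siegel's lemma.

Take $x_0=0$ and $f=\psi^*$, where

$$\psi(z)=\tfrac12\|z\|^2+\kappa\sum_{q\in\mathcal Q}|q^Tz|,\qquad\kappa=\Big(\sum_{q\in\mathcal Q}\|q\|\Big)^{-1}\ge e^{-Cn\log n}.$$

The function $f$ is half the squared distance to a compact convex set, so minimizers exist. A point $x$ with residual $r$ is a minimizer exactly when

$$x=A^Tr+\kappa\sum_q\varsigma_q\,q,\qquad\varsigma_q\in\partial|\cdot|(q^TA^Tr).$$

Since $Aq_0=0$, the coefficient $\varsigma_{q_0}$ can vary over $[-1,1]$ without changing $r$. This gives a segment of minimizers of length at least $2\kappa$.

Finally, $\|x-A^Tr\|\le1$, so $\|\nu-(\mathrm{Id}+AA^T)r\|\le\|A\|$. With high probability, $\|r\|$ is therefore of order $\sqrt m$ and $\|x\|=O(\sqrt m)$. The sequence is nondegenerate. □

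### 3.4 Proof of Theorem 2

#### 3.4.1 Part 1

The objective is invariant along $\ker A\cap\{f=0\}$ and coercive on its orthogonal complement, so it has a minimizer $\hat x$. We work on the high-probability event where $\|A\|\le K$, $\|\nu\|\le K\sqrt m$ and Lemma 3.1 applies.

Let $S_\tau=\{x:\|x\|\le1,\ f(x)\le\tau\sqrt n\}$. For $x\in S_\tau$,

$$g^Tx\le\Lambda\tau\sqrt n+\operatorname{dist}(g,\Lambda\,\partial f(0)).$$

So for each $\epsilon>0$ there is $\tau(\epsilon)>0$ such that $S_{\tau(\epsilon)}$ has Gaussian width at most $\epsilon\sqrt n$ for large $n$. By Sudakov's inequality, each subset of $S_{\tau(\epsilon)}$ contains an $\epsilon$-net of itself with at most $e^{Cn}$ points, where $C$ is absolute.

**Step 1: The error.** Let $h=\hat x-x_0$. From $F(\hat x)\le F(x_0)\le Cn$ we get $\|Ah\|\le C\sqrt n$ and $f(h)\le Cn$. Suppose that $\|h\|\ge K'\sqrt n$, with $K'$ large in terms of $\epsilon$. Then $\theta=h/\|h\|$ lies in $S_{\tau(\epsilon)}$ and $\|A\theta\|\le\epsilon$.

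Some point $\theta'$ in a net of the unit vectors of $S_{\tau(\epsilon)}$ then has $\|A\theta'\|\le2K\epsilon$. For $2K\epsilon<a$ it is $a$-spread. By Lemma 3.2, this has probability at most $C^n\epsilon^m$, which tends to zero for small $\epsilon$. Hence $\|h\|,\|\hat x\|\le K_1\sqrt n$ with high probability, for a constant $K_1$.

**Step 2: The residual.** Since $f$ is a seminorm and $A^Tr\in\partial f(\hat x)$,

$$f(\hat x)=r^TA\hat x\le KK_1\sqrt n\,\|r\|.$$

Take a new $\epsilon>0$, and suppose that $\|r\|\le\eta\sqrt m$, with $\eta\le\epsilon$ small in terms of $\epsilon$. Then $\hat x/(K_1\sqrt n)\in S_{\tau(\epsilon)}$. So one of $e^{Cn}$ deterministic points $x'$ satisfies $\|\nu-A(x'-x_0)\|\le C\epsilon\sqrt m$.

The noise has density at most $C^m$, so this has probability at most $C^n\epsilon^m$. A small $\epsilon$ completes the proof. □

#### 3.4.2 Part 2

By part 1 and Theorem 1, $F$ has $(c,\varepsilon)$-growth with $\varepsilon=e^{-cn}$, with high probability. We show that no nonzero coordinate of a solution is as small as $\varepsilon$.

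Fix $A$ with $\|A\|\le K$, an index $i$ and a sign $\varsigma$. Let $b(y)$ be the maximum of $\varsigma x_i$ over the LASSO solutions for data $y$. Changing a nonzero coordinate of a solution without changing its sign, and changing $y$ so as to keep the residual, preserves the optimality conditions. Applying this in both directions gives

$$b(y+t\varsigma Ae_i)=b(y)+t\quad\text{whenever }b(y)>0\text{ and }t>0.$$

Let $\mathcal B=\{y:0<b(y)\le n^{-4}\}$. The sets $\mathcal B+ln^{-4}\varsigma Ae_i$, for integers $0\le l<n^2$, are therefore disjoint.

Since $U''$ is bounded and $\mathbb EU'(\nu_i)=0$, shifting the noise by $v$ costs at most $C\|v\|^2$ in relative entropy. By Pinsker's inequality it changes probabilities by at most $C\|v\|$. Each of the disjoint sets thus has probability at least $\Pr(y\in\mathcal B)-Cn^{-2}$, and so $\Pr(y\in\mathcal B)\le Cn^{-2}$.

Take a union bound over $(i,\varsigma)$, and recall that the solution set has diameter at most $\varepsilon$. With high probability, every nonzero coordinate of every solution $\hat x$ has modulus at least $n^{-4}-\varepsilon>\varepsilon$. It follows that

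$$D(h)=\lambda\|\hat x+h\|_1-\lambda\|\hat x\|_1-r^TAh\ge0$$

is positively homogeneous on $\|h\|\le\varepsilon$. For $\|h\|=\varepsilon$ and $0\le t\le1$,

$$F(\hat x+th)-F(\hat x)=\tfrac{t^2}2\|Ah\|^2+tD(h)\ge t^2\big(F(\hat x+h)-F(\hat x)\big)\ge c\|th\|^2.$$

This is (3) at all remaining distances. □

### 3.5 Proof of Corollary 1

Put $d_t=\|x^t-\hat x\|$. The basic proximal gradient inequality [19, Lemma 2.3] gives

$$F(x^{t+1})-F(\hat x)\le\tfrac\Lambda2(d_t^2-d_{t+1}^2).$$

So $d_t$ is nonincreasing. While $d_{t+1}\ge\varepsilon$, the left side is at least $(c/B)d_{t+1}^2$ by (3). This proves part 1.

For part 2, let $x'$ minimize $F+q$, and suppose that $\|x'-\hat x\|>\max\{\varepsilon,\ell/c\}$. Let $x$ be the point of the segment $[\hat x,x']$ at distance $d=\min\{\|x'-\hat x\|,\sqrt m\}$ from $\hat x$. By convexity, $(F+q)(x)\le(F+q)(\hat x)$. Then (3) gives $cd^2\le\ell d$, which contradicts $d>\ell/c$. □
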